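# Bounding the Regret of Space Partitions by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Space partitioning methods optimize a function by dividing its domain into regions and sampling the promising ones more often. Yang et al. [1] support this approach with a regret bound for fixed "diluted" regions. In this paper, we give a shorter, self-contained proof of their theorem. On an event that concerns only the optimal region, we count the visits whose regret exceeds a level $y$. Evaluating this count handles the bad regions, and integrating it handles the good ones. The argument also removes a factor of $K$, the number of regions, from the last term of the bound. A few further lines cover dimension one, which the original proof excludes.

## 1 Introduction

Path planning can be posed as maximizing a reward $f(\mathbf x)$ over a space $\Omega$ of trajectories, using few evaluations of $f$. Optimistic methods such as DOO [2] divide $\Omega$ according to a preset scheme. LaMCTS [3] and LaP$^3$ [1] instead fit the partition to the observed rewards.

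To explain why this helps, Yang et al. [1] bound the regret of an upper confidence bound (UCB) rule on $K$ fixed regions of dimension $d$. After two preparatory lemmas, their proof requires confidence bounds to hold in all $K$ regions. It splits each regret into a gap and a sampling error, and bounds both. It then counts visits to bad regions, estimates a power sum for each good region, and combines these sums by Hölder's inequality. The last two steps assume $d>1$.

In this paper, we derive the bound from one count: with high probability, region $k$ receives at most
$$(c_k/y)^d\ln(1/\delta)$$
visits with regret above $y$, simultaneously for all $k$ and all $y>0$. Here $c_k$ is the region's dilution constant and $\delta$ is the confidence parameter. For $d>1$, the whole proof consists of a union bound, the inequality $1-u\le e^{-u}$, and one integral. It needs no splitting of the regret, no confidence bounds for suboptimal regions, no power sums, and no Hölder inequality. The ideas it borrows are credited in Sec. 3.3.

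## 2 UCB Selection on Fixed Sub-Regions

We use the model of [1, Sec. 3.1]. A bounded deterministic function $f$ is defined on $\Omega=\Omega_1\cup\dots\cup\Omega_K$, where the regions have dimension $d\ge1$. Write
$$M:=\sup_\Omega f-\inf_\Omega f,\qquad g_k^*:=\sup_{\Omega_k}f,\qquad f^*:=\max_k g_k^*,\qquad \Delta_k:=f^*-g_k^*,$$
and fix an optimal region $k^*$, so that $g^*_{k^*}=f^*$.

**Samples.** Each region has its own sampling distribution, which need not be uniform. We regard its independent samples $\mathbf x_{k,1},\mathbf x_{k,2},\dots$ as drawn in advance and revealed one at a time. Let
$$g_{k,n}:=\max_{i\le n}f(\mathbf x_{k,i}),\qquad F_k(y):=\mathbb P\left[f(\mathbf x_{k,1})\le g_k^*-y\right].$$
The function $F_k$ is nonincreasing. For $\delta\in(0,1)$, the *confidence radius* after $n$ samples is
$$r_{k,n}:=\inf\{y\ge0:\ F_k(y)^n\le\delta\}.\tag{1}$$
When $F_k$ is invertible, as assumed in [1], this is their radius $F_k^{-1}(\delta^{1/n})$. We do not need that assumption.

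**Selection and regret.** Every region starts with one sample. A region $k$ holding $n$ samples has *score* $g_{k,n}+r_{k,n}$. Iteration $t=1,\dots,T$ visits a region of highest score, with ties broken arbitrarily. If that region is $k$ and it holds $n$ samples, the iteration incurs regret
$$R_t:=f^*-g_{k,n}\in[\Delta_k,M]$$
and reveals the region's next sample. The total regret is $R(T):=\sum_{t=1}^TR_t$. Measuring $R_t$ after the new sample could only lower it. The initial samples are discussed in Appendix A.3.

## 3 A Counting View of Space Partitioning

### 3.1 Regret Analysis with Diluted Regions

The hypothesis says that a sample has a reasonable chance of being nearly optimal within its region.

**Definition 1** ($(z_k,c_k)$-dilution [1]). Let $z_k\in[0,1]$ and $c_k>0$. The region $\Omega_k$ is *$(z_k,c_k)$-diluted* if
$$F_k(y)\le1-(y/c_k)^d\qquad\text{for }0\le y\le y_k:=c_k(1-z_k)^{1/d}.$$

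Given a threshold $\Delta_0>0$, call region $k$ *good* if $\Delta_k\le\Delta_0$ and *bad* otherwise. Set
$$C_{\rm good}:=\Big(\sum_{k\text{ good}}c_k^d\Big)^{1/d},\qquad C_{\rm bad}:=\Big(\sum_{k\text{ bad}}c_k^d\Big)^{1/d}.$$

**Theorem 1.** *Let $0<\eta<T^3$, and let every $\Omega_k$ be $(z_k,c_k)$-diluted with $z_k\le\eta/T^3$. Run the selection rule with $\delta=\eta/T^3$, and put $L:=\ln(1/\delta)$. For $d>1$,*
$$\mathbb E[R(T)]\le\frac d{d-1}\,C_{\rm good}\sqrt[d]{T^{d-1}L}+M\Big(\frac{C_{\rm bad}}{\Delta_0}\Big)^dL+\frac{M\eta}T.\tag{2}$$
*For $d=1$, the same bound holds with first term $C_{\rm good}\,(L+\ln(T+1))$.*

The proof is in Appendix A.

### 3.2 Implications of Theorem 1

**The original bound.** We have $L=3\ln T+\ln(1/\eta)$, and $d/(d-1)\le2$ for $d\ge2$. Hence, in every dimension and for $T\ge2$,
$$\mathbb E[R(T)]=\mathcal O\left[C_{\rm good}\sqrt[d]{T^{d-1}\ln T}+M(C_{\rm bad}/\Delta_0)^d\ln T+M\eta/T\right],$$
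with a constant depending only on $\eta$. This is Theorem 1 of [1], with $M\eta/T$ in place of $KM\eta/T$. If $\eta\ge T^3$, the bound holds for any selection rule, since $R(T)\le MT\le M\eta/T$.

**Sampling in the other regions.** For $d>1$, the proof uses independence only within $\Omega_{k^*}$. With the radii (1) unchanged, the bound remains valid if an arbitrary adaptive solver chooses the points inside every other region.

### 3.3 Related Work and Limitations

The model, the dilution condition and the theorem are due to Yang et al. [1]. The elementary computations behind their two lemmas appear here directly, as the opening of Step 1 and the chain (4).

The closest earlier argument is David and Shimkin's analysis of Max-CB for the max $K$-armed bandit [4]. Their score has the same form, they require confidence only for the best arm, and they bound the error of the returned sample by its radius. Their result is a sample complexity bound for one prescribed accuracy. We apply their observation at every iteration and every accuracy. Comparing the chosen region with the one containing the optimum also underlies the analysis of DOO [2].

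Turning counts of large errors into regret is an established technique, used by Russo and Van Roy [5] and in the Uniform-PAC framework of Dann, Lattimore and Brunskill [6]. Our contribution is to combine these ideas into a direct proof of the theorem of [1], and to settle its case $d=1$. The proof invokes no result from these papers.

We know of no other proof of this theorem besides the original. Later work on learned partitions [7] analyzes an oracle model, and MaxUCB [8] uses a different radius and a different notion of regret.

Like the original, Theorem 1 concerns a fixed partition, deterministic rewards, and radii computed from the true $F_k$. It does not cover the changing tree of the full LaP$^3$ algorithm.

## 4 Conclusion

As long as the optimal region scores at least $f^*$, the regret of each visit is at most the radius of the visited region. Dilution limits how often that radius can be large. For $d>1$, this single count gives both main terms of the regret bound.

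## A Proofs

### A.1 Proof of Theorem 1 for $d>1$

**Step 1: the optimal region.** By independence and (1), $\mathbb P[g_{k^*,n}\le f^*-y]=F_{k^*}(y)^n\le\delta$ for every $y>r_{k^*,n}$. Letting $y\downarrow r_{k^*,n}$ and taking a union bound over $n$ shows that the event
$$\mathcal E:=\{g_{k^*,n}+r_{k^*,n}\ge f^*\text{ for all }1\le n\le T\}$$
fails with probability at most $T\delta$. Its failure contributes at most $MT\cdot T\delta=M\eta/T$ to $\mathbb E[R(T)]$. From now on, assume $\mathcal E$.

**Step 2: the count.** Suppose iteration $t$ visits region $k$, which holds $n$ samples. The optimal region holds at most $T$ samples, so the highest score $g_{k,n}+r_{k,n}$ is at least $f^*$. Hence
$$R_t\le r_{k,n}\le y_k,\tag{3}$$
where the second inequality holds because $F_k(y_k)^n\le z_k^n\le\delta$. If $R_t>y>0$, then
$$\delta\overset{①}{<}F_k(y)^n\overset{②}{\le}\big(1-(y/c_k)^d\big)^n\le e^{-n(y/c_k)^d}.\tag{4}$$
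In ① we use $y<r_{k,n}$ and (1), and in ② we use $y<y_k$ and dilution. Thus $n<L(c_k/y)^d$. Different visits to region $k$ have different positive integers $n$, so
$$N_k(y):=\#\{t:\text{ iteration }t\text{ visits }k\text{ and }R_t>y\}\le L(c_k/y)^d.\tag{5}$$

**Step 3: evaluate and integrate.** Every visit to a bad region has $\Delta_0<R_t\le M$. By (5) at $y=\Delta_0$, these visits cost at most $ML(C_{\rm bad}/\Delta_0)^d$ in total.

Since $R_t=\int_0^\infty\mathbf 1[R_t>y]\,dy$, the visits to good regions cost
$$\int_0^\infty\sum_{k\text{ good}}N_k(y)\,dy\le\int_0^\infty\min\left\{T,\ L\Big(\frac{C_{\rm good}}y\Big)^d\right\}dy=Ta+\frac{Ta}{d-1},$$
where $a=C_{\rm good}(L/T)^{1/d}$ is the point at which the two entries of the minimum agree. Adding the three contributions gives (2). $\qquad\blacksquare$

### A.2 Proof of Theorem 1 for $d=1$

This case lies outside the proof in [1]. Everything above remains valid except the final integral, so it suffices to bound the regret of a good region $k$ on $\mathcal E$.

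Let $v_k$ be its number of visits. Each has regret at least $\Delta_k$, so letting $y\uparrow\Delta_k$ in (5) gives $v_k\Delta_k\le Lc_k$. This also holds when $\Delta_k=0$. The rest of a visit's regret is $g_k^*-g_{k,n}$, which is at most $y_k$ by (3). On $\mathcal E$, the region therefore costs at most
$$Lc_k+\sum_{n=1}^T\min\{g_k^*-g_{k,n},\ y_k\}.$$
The $n$-th summand is nonnegative and has unconditional expectation
$$\int_0^{y_k}F_k(y)^n\,dy\le\int_0^{c_k}(1-y/c_k)^n\,dy=\frac{c_k}{n+1}.$$
Summing over $n$ and over the good regions gives at most $C_{\rm good}(L+\ln(T+1))$. $\qquad\blacksquare$

### A.3 Additional Remark on Initialization

A score is defined only once a region holds a sample. The starting convention of Sec. 2 is implicit in [1], whose proof charges visits only at sample counts $n\ge1$. If the $K$ initial queries are charged too, Theorem 1 holds with at most $KM$ added.

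Under that accounting, some extra term is unavoidable in a bound whose constants do not depend on the instance. Take two disjoint unit balls with uniform sampling, and let $\rho$ be the distance to the center of the ball. Put $f=1-c\rho$ on the first ball and $f=-c\rho$ on the second. Both are $(0,c)$-diluted. With $\Delta_0=1/2$, the bound of Theorem 1 tends to $\eta/T$ as $c\to0$, whereas the first query in the second ball costs at least $1$.
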